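# The Efficiency–Regret Frontier of Common Agency in the Holmström–Milgrom Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several risk-neutral Principals with linear payoffs hire a common Agent with exponential utility. He controls the drift of a Brownian output on $[0,T]$ at a smooth, strongly convex cost, and we assume that the cost keeps these properties once his risk premium is added. This covers the linear-quadratic model of Mastrolia and Ren. Every Nash equilibrium loses at least $\Delta T$ compared with the aggregated offer, for some $\Delta>0$. We determine how far approximate equilibria can improve on this. Up to an additive constant independent of $T$, the frontier between lost surplus and the Principals' total regret is the curve traced by the Bachelier prices of a put and a call with a common strike. For any fixed positive regret, the smallest loss is asymptotic to $\sigma\sqrt{T\log T}$, with $\sigma$ explicit. A fixed share, less than one, of $\Delta T$ can be recovered with exponentially small regret, and we identify the optimal exponent. For quadratic costs the same gain arises in an exact equilibrium when a third party gives the Principals a call option whose expected payout is exponentially small.

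**Key words:** moral hazard, common agency, approximate Nash equilibrium, large deviations.

**AMS subject classifications:** 91B43, 91A15, 93E20, 60H30.

## 1. Introduction

Consider several towns on a lake which employ one operator to keep the water clean. They can measure the quality of the water, but they cannot see how hard he works. Each town (a Principal, *she*) offers the operator (the Agent, *he*) her own bonus scheme. A town which raises her bonus pays for all the extra risk she imposes on him, while the cleaner water also benefits her neighbours. Incentives are therefore too weak. Suppose now that a town will not redraft her contract for a negligible gain. We ask how much of the lost surplus this slight inertia can save.

Common agency under moral hazard was formalised by Bernheim and Whinston [1]. Martimort and Stole [18] later described its equilibrium aggregates through a single self-generating maximisation problem. For one Principal, Holmström and Milgrom [11] showed that linear contracts are optimal in a Brownian model with exponential utility. Holmström and Milgrom [12] and Dixit [8] found that competition between $N$ Principals using linear contracts acts as a multiplication of the Agent's risk aversion by $N$.

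Mastrolia and Ren [19] posed the game in continuous time with path-dependent contracts, following the approach of Sannikov [23] and Cvitanić, Possamaï and Touzi [6]. In their linear-quadratic model they exhibit an equilibrium whose effort agrees with that of the aggregated offer only for a risk-neutral Agent [19, Proposition 5.2]. They also ask how a wider class of contracts would compare in terms of Pareto efficiency [19, Remark 4.1]. Later work treats an Agent who serves one Principal at a time [3, 14], and robust linear equilibria in a static model [27].

In this paper we measure how robust the inefficiency is. We consider risk-neutral Principals with linear payoffs, and the costs described in Assumption 2.1. The *loss* $\mathcal L$ of a profile of contracts is its shortfall in surplus relative to the aggregated offer. Its *regret* $\mathcal R$ is the sum of the Principals' best gains from unilateral deviations. We prove the following results, with explicit constants $\Delta,\sigma>0$.

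- The smallest loss of an exact equilibrium is $\Delta T$, even if the individual contracts have no semimartingale form (Theorem 4.7). This answers the question of [19] for our class of models.
- The frontier of attainable pairs $(\mathcal L,\mathcal R)$ lies within a constant, independent of $T$, of the curve
$$k\longmapsto\big(\mathbb E(k-\sigma\sqrt T G)^+,\ \mathbb E(\sigma\sqrt T G-k)^+\big),$$
where $G$ is standard normal (Theorem 4.5).
- If $\varepsilon=o(\sqrt T)$ and $|\log\varepsilon|=o(T)$, the smallest loss at regret $\varepsilon$ is asymptotic to $\sigma\sqrt{T\log(T/\varepsilon^2)}$ (Corollary 4.6).
- Recovering a fixed share in $(0,1)$ of $\Delta T$ requires, and can be done with, regret $\exp(-\lambda^2T/2+O(\sqrt T))$, where $\lambda$ is explicit (Theorem 4.7).

The inefficiency found in [19] thus extends to all exact equilibria, but it does not survive any fixed positive tolerance at long horizons.

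That approximate equilibria can sustain cooperation in long finitely repeated games goes back to Radner [21], who also used statistical triggers under moral hazard [22]. The closest result of this kind is that of Conlon [4]. He showed that in smooth repeated games a very small $\varepsilon$ supports cooperation until very near the end. Neyman [20] obtained cooperation from an exponentially small departure from common knowledge of the horizon, and Holmström [10] used rarely paid outside bonuses in teams. For exact equilibria of repeated games, Brownian noise can prevent collusion [24], and imperfect monitoring leads to square-root bounds [13, 25]. An upper bound of square-root-logarithmic shape also appears in a sequential allocation problem [5]. Our contribution is the sharp trade-off, with matching lower bounds, for a game in which the Principals move only once. We know of no earlier result of this type for common agency.

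Section 2 sets out the model. Section 3 solves the Agent's problem and introduces two benchmarks. Section 4 proves the main results. Section 5 applies them to the linear-quadratic model, where a call option turns the improvement into an exact equilibrium.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $x^\pm=\max(\pm x,0)$. For a differentiable convex function $f$, set $D_f(v,u):=f(v)-f(u)-\nabla f(u)\cdot(v-u)$. The letter $G$ denotes a standard normal variable, and $\psi(z):=\mathbb E(G-z)^+$. Recall that $\psi(z)\le e^{-z^2/2}$ for $z\geq0$, and that $\log\psi(z)\sim-z^2/2$ as $z\to\infty$.

## 2. The model with several Principals and one Agent

The output $X$ is a $d$-dimensional Brownian motion on $[0,T]$ under $\mathbb P$, started at $0$ and equipped with its augmented filtration. The set $\mathcal A$ of efforts consists of the predictable $\mathbb R^d$-valued processes $a$ such that $\mathbb E[\int_\tau^T|a_t|^2dt\mid\mathcal F_\tau]$ is bounded uniformly over stopping times $\tau$. For $a\in\mathcal A$, set
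$$\frac{d\mathbb P^a}{d\mathbb P}:=\exp\Big(\int_0^Ta_t\cdot dX_t-\frac12\int_0^T|a_t|^2dt\Big),\qquad W^a_t:=X_t-\int_0^ta_sds .$$

We use the following standard facts; see [17, Theorems 2.3 and 3.6] and [15, Theorem III.5.24].

- $\mathbb P^a$ is a probability equivalent to $\mathbb P$, and $W^a$ is a $\mathbb P^a$-Brownian motion.
- The class $\mathcal A$ is unchanged if $\mathbb P^a$ replaces $\mathbb P$ in its definition. In particular $\mathbb E^a\int_0^T|b_t|^2dt<\infty$ for all $a,b\in\mathcal A$.
- Every $\mathbb P^a$-martingale is a constant plus a stochastic integral against $W^a$.

The Agent has risk aversion $R_A>0$. If he exerts the effort $b$ and receives the total payment $\Xi$, his utility is
$$\mathbb E^b\Big[-\exp\Big(-R_A\Big(\Xi-\int_0^Tc(b_t)dt\Big)\Big)\Big].$$
His reservation certainty equivalent is normalised to $0$. There are $N\ge2$ risk-neutral Principals, and Principal $i$ values the output at $\gamma^i\cdot X_T$. The next assumption is in force throughout.

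**Assumption 2.1.** We have $\gamma:=\sum_i\gamma^i\neq0$ and $c\in C^2(\mathbb R^d)$. For some $0<m\le M$, both $c$ and
$$\bar c:=c+\frac{R_A}2|\nabla c|^2$$
are $m$-strongly convex with $M$-Lipschitz gradients.

Every positive definite quadratic cost qualifies. So does any compactly supported perturbation of such a cost that is small in $C^3$.

For $y\in\mathbb R$ and $a\in\mathcal A$, define
$$\Xi(y,a):=y+\int_0^T\bar c(a_t)dt+\int_0^T\nabla c(a_t)\cdot dW_t^a .$$
Since $\nabla c$ is a bi-Lipschitz bijection, the substitution $Z=\nabla c(a)$ shows that these are exactly the total payments with a BMO representation used in [19].

**Definition 2.2 (admissible profile).** A profile $\xi=(\xi^1,\dots,\xi^N)$ of $\mathcal F_T$-measurable payments is *admissible* if each $\xi^i$ is integrable under every $\mathbb P^b$, $b\in\mathcal A$, and $\sum_i\xi^i=\Xi(y,a)$ for some $y\ge0$ and $a\in\mathcal A$.

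Proposition 3.1 shows that the Agent then chooses $a$. Principal $i$ therefore receives $J_i(\xi):=\mathbb E^a[\gamma^i\cdot X_T-\xi^i]$.

**Definition 2.3 (regret).** The *regret* of an admissible profile is
$$\mathcal R(\xi):=\sum_{i=1}^N\Big(\sup_{\tilde\xi^i}J_i(\tilde\xi^i,\xi^{-i})-J_i(\xi)\Big)\in[0,\infty],$$
where each supremum runs over the contracts which keep the profile admissible. A *Nash equilibrium* is a profile with zero regret.

**Remark 2.4.** Apart from the integrability needed to define payoffs, Definition 2.2 is the wide class $\mathcal C_N$ of [19], which constrains only the sum of the contracts. Our lower bounds hold in this class. The profiles we construct belong to the narrower class $\widetilde{\mathcal C}_N$ in which [19] looks for equilibria, and they have bounded coefficients. As in [19], a deviation must respect the Agent's participation constraint.

## 3. The Agent's problem and two benchmarks

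The following verification argument is standard; compare [19, Proposition 3.4].

**Proposition 3.1.** *Given the total payment $\Xi(y,a)$, the Agent's unique optimal effort is $a$, and his certainty equivalent is $y$.*

*Proof.* Put $Z=\nabla c(a)$. For $b\in\mathcal A$,
$$\Xi(y,a)-\int_0^Tc(b_t)dt=y-\int_0^TD_c(b_t,a_t)dt+\int_0^TZ_t\cdot dW^b_t+\frac{R_A}2\int_0^T|Z_t|^2dt .$$
His utility is therefore
$$-e^{-R_Ay}\,\mathbb E^{b-R_AZ}\Big[\exp\Big(R_A\int_0^TD_c(b_t,a_t)dt\Big)\Big].$$
This is at most $-e^{-R_Ay}$, with equality exactly when $b=a$ almost everywhere. ∎

Let $S(u):=\gamma\cdot u-\bar c(u)$. The *surplus* of an admissible profile is
$$V(\xi):=y+\sum_iJ_i(\xi)=\mathbb E^a\int_0^TS(a_t)dt .$$

**The aggregated offer.** Let $a_\star$ be the maximiser of $S$, and let $S_\star:=S(a_\star)$. A single firm owning all the projects would obtain $S_\star T$. We define the *loss* of a profile by
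$$\mathcal L(\xi):=S_\star T-V(\xi)\ge0 .$$

**The linear equilibrium.** Define
$$U(u):=N\nabla\bar c(u)-(N-1)\nabla c(u)-\gamma .$$
This map is $2NM$-Lipschitz. It is the gradient of the coercive function $c(u)+\frac{NR_A}2|\nabla c(u)|^2-\gamma\cdot u$, so it has a zero. The superlevel sets of $S$ are compact, so we may choose a zero $a_e$ of $U$ at which $S$ is largest. We shall see that the constant effort $a_e$ is induced by a Nash equilibrium. Set
$$S_e:=S(a_e),\qquad \Delta:=S_\star-S_e,\qquad U_\star:=U(a_\star),\qquad\sigma:=|U_\star| .$$

We have $\gamma=\nabla\bar c(a_\star)=(I+R_A\nabla^2c(a_\star))\nabla c(a_\star)$. Hence $\nabla c(a_\star)\ne0$ and
$$U_\star=(N-1)\big(\gamma-\nabla c(a_\star)\big)=(N-1)R_A\nabla^2c(a_\star)\nabla c(a_\star)\neq0 .$$
It follows that $\sigma>0$ and $\Delta>0$. The formula also shows that $\sigma$ is $N-1$ times the volatility of the aggregated firm's profit.

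Finally, put
$$\kappa:=\frac1{NM},\qquad\theta:=\frac m{4N^2M^2},\qquad C_0:=\frac1\kappa+\frac1\theta .$$
Strong concavity of $S$ gives
$$S_\star-S(u)\ge\frac m2|u-a_\star|^2\ge\frac\theta2|U(u)-U_\star|^2,\qquad u\in\mathbb R^d.\tag{3.1}$$

## 4. The Principals' problem

### 4.1 Conditions for approximate equilibrium

To an effort $a\in\mathcal A$ we attach the random variable
$$\Psi^a:=\int_0^TS(a_t)dt-\mathbb E^a\int_0^TS(a_t)dt-\int_0^TU(a_t)\cdot dW_t^a ,$$
which has mean zero under $\mathbb P^a$. We also attach to it the admissible profile $\xi[a]$ in which the Principals share the net profit equally:
$$\xi[a]^i:=\gamma^i\cdot X_T-\frac1N\big(\gamma\cdot X_T-\Xi(0,a)\big).$$

A deviation of Principal $i$ amounts to choosing a new total payment $\Xi(y',b)$, with $y'\ge0$ and $b\in\mathcal A$. Write $g_i(y',b)$ for her gain. As in [1, 18], we add up these gains over the Principals.

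**Lemma 4.1.** *If $\xi$ is admissible with total payment $\Xi(y,a)$, then*
$$\sum_{i=1}^Ng_i(y',b)=N(y-y')+\mathbb E^b\Big[\Psi^a-N\int_0^TD_{\bar c}(b_t,a_t)dt\Big].\tag{4.1}$$
*If $\xi=\xi[a]$, the $N$ gains are equal.*

*Proof.* We have
$$g_i(y',b)=\mathbb E^b\big[\gamma^i\cdot X_T-\xi^i+\Xi(y,a)-\Xi(y',b)\big]-J_i(\xi),$$
which does not depend on $i$ when $\xi=\xi[a]$. In general the sum of the gains is
$$\mathbb E^b\big[\gamma\cdot X_T+(N-1)\Xi(y,a)-N\Xi(y',b)\big]-V(\xi)+y .$$
Since $dW^a=dW^b+(b-a)dt$, this equals
$$N(y-y')-V(\xi)+\mathbb E^b\int_0^T\Big(\gamma\cdot b+(N-1)\big(\bar c(a)+\nabla c(a)\cdot(b-a)\big)-N\bar c(b)\Big)dt .$$
The integrand is $S(a)-U(a)\cdot(b-a)-ND_{\bar c}(b,a)$. Moreover $\mathbb E^b\int_0^TU(a)\cdot(b-a)dt=\mathbb E^b\int_0^TU(a)\cdot dW^a$, which gives (4.1). ∎

All our lower bounds rest on the next estimate. Its proof uses the variational formula for exponential moments, in the spirit of [2, 9].

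**Proposition 4.2 (necessary condition).** *Let $\xi$ be admissible, with effort $a$ and finite regret $r$. Then*
$$\mathbb E^a\big[e^{\kappa\Psi^a}\big]\le e^{\kappa r}.\tag{4.2}$$
*If $r=0$, then $\Psi^a=0$ almost surely. If $r\le1$, then for a constant $C_1$ depending only on $\kappa$,*
$$\mathbb E^a\big[|\Psi^a|\mathbf 1_{\{\Psi^a\le-1\}}\big]\le C_1r .\tag{4.3}$$

*Proof.* Write $\Psi=\Psi^a$. Let $\Psi_n:=(\Psi\wedge n)\vee(-n)$ and $z_n:=\mathbb E^a[e^{\kappa\Psi_n}]$. The martingale $L_t:=\mathbb E^a[e^{\kappa\Psi_n}\mid\mathcal F_t]/z_n$ lies between two positive constants. Hence $dL=L\,h\cdot dW^a$ for some $h\in\mathcal A$.

Put $b:=a+h$. Then $d\mathbb P^b/d\mathbb P^a=L_T$, and
$$\frac12\mathbb E^b\int_0^T|h_t|^2dt=\mathbb E^b[\log L_T]=\kappa\mathbb E^b[\Psi_n]-\log z_n .$$
Apply (4.1) with $y'=y$, and use $\kappa ND_{\bar c}(b,a)\le\frac12|h|^2$. We obtain
$$\kappa r\ge\log z_n+\kappa\mathbb E^b[\Psi-\Psi_n]\ge\log z_n-\frac{\kappa e^{-\kappa n}}{z_n}\mathbb E^a|\Psi| .$$
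The last step holds because $\Psi-\Psi_n$ is negative only on $\{\Psi<-n\}$, where $L_T=e^{-\kappa n}/z_n$. By Fatou's lemma and Jensen's inequality, $\liminf z_n\ge\mathbb E^a[e^{\kappa\Psi}]\ge1$. Letting $n\to\infty$ proves (4.2).

Now let $\phi(z):=e^{\kappa z}-1-\kappa z$, which is convex and positive except at $0$. Since $\mathbb E^a\Psi=0$, we have $\mathbb E^a\phi(\Psi)\le e^{\kappa r}-1$. This forces $\Psi=0$ when $r=0$. By convexity, $\phi(z)\ge\phi(-1)|z|$ for $z\le-1$, and $e^{\kappa r}-1\le(e^\kappa-1)r$ for $r\le1$. So (4.3) holds with $C_1=(e^\kappa-1)/\phi(-1)$. ∎

For the converse we use an auxiliary game. A *subsidy* is a claim $\Pi\ge0$, integrable under every $\mathbb P^b$. In the *subsidised game*, a third party pays $\Pi/N$ to each Principal. The symbols $J_i$, $V$, $\mathcal L$ and $\mathcal R$ always refer to the original game.

**Proposition 4.3 (verification).**

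*(i) If $\xi$ is a Nash equilibrium of the game with subsidy $\Pi$, with effort $a$, then $\mathcal R(\xi)\le\mathbb E^a\Pi$.*

*(ii) Let $a\in\mathcal A$ and $x\in\mathbb R$, and suppose that*
$$\Pi:=x-\int_0^T\big(S(a_t)-S_e\big)dt+\int_0^TU(a_t)\cdot dW_t^a\ \ge0 .\tag{4.4}$$
*Then $\xi[a]$ is a Nash equilibrium of the game with subsidy $\Pi$, and $V(\xi[a])=S_eT+x-\mathbb E^a\Pi$.*

*Proof.* In the subsidised game, the gain from a deviation is $g_i(y',b)+(\mathbb E^b\Pi-\mathbb E^a\Pi)/N$. If this is never positive, then $g_i\le\mathbb E^a\Pi/N$, which proves (i).

For (ii), taking expectations in (4.4) gives the formula for $V$, and then $\Psi^a=\mathbb E^a\Pi-\Pi$. By Lemma 4.1, the gain in the subsidised game equals $-y'-\mathbb E^b\int_0^TD_{\bar c}(b_t,a_t)dt\le0$. ∎

Taking $a\equiv a_e$ and $x=0$ gives $\Pi=0$. Thus the linear profile $\xi[a_e]$ is a Nash equilibrium of the original game, with loss $\Delta T$.

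### 4.2 Contracts with a single switch

For $u\in\mathbb R^d$ and $x\ge0$, define an observable account $Y$ and a number $p(u,x)$ by
$$Y_t:=x-\big(S(u)-S_e\big)t+U(u)\cdot(X_t-ut),\tag{4.5}$$
$$p(u,x):=\mathbb E\Big(x-\big(S(u)-S_e\big)T+|U(u)|\sqrt T\,G\Big)^+ .$$

**Proposition 4.4.** *Let $\tau:=\inf\{t:Y_t\le0\}\wedge T$ and $a_t:=u\mathbf 1_{\{t\le\tau\}}+a_e\mathbf 1_{\{t>\tau\}}$. Then*
$$\mathcal R(\xi[a])\le p(u,x),\qquad V(\xi[a])\ge S_eT+x-p(u,x).$$

*Proof.* Before $\tau$ we have $W_t^a=X_t-ut$. After $\tau$ both integrands in (4.4) vanish. Hence the variable $\Pi$ in (4.4) equals $Y_\tau$, which is nonnegative. Either $Y_\tau=0$ or $\tau=T$, so
$$\Pi\le\big(x-(S(u)-S_e)T+U(u)\cdot W^a_T\big)^+ .$$
Thus $\mathbb E^a\Pi\le p(u,x)$, and Proposition 4.3 applies. ∎

**Interpretation.** *Take $u=a_\star$. The contracts implement the effort of the aggregated offer until the account runs out, and then revert to the linear equilibrium. A Principal who weakens the Agent's incentives drains the account faster and brings the reversion forward. This offsets her gain, except on the paths where the account is still positive at maturity. Her regret is controlled by the expected unspent balance.*

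### 4.3 The frontier between loss and regret

For $k\in\mathbb R$, let
$$\mathrm{Put}(k):=\mathbb E(k-\sigma\sqrt TG)^+,\qquad\mathrm{Call}(k):=\mathbb E(\sigma\sqrt TG-k)^+,$$
so that $\mathrm{Put}(k)-\mathrm{Call}(k)=k$. The next theorem shows that no profile improves on a single switch by more than $C_0$. This constant depends only on $N$, $m$ and $M$.

**Theorem 4.5.** *Let Assumption 2.1 hold and let $T>0$.*

*(i) For every $k\in\mathbb R$, there is an admissible profile with $\mathcal L\le\mathrm{Put}(k)$ and $\mathcal R\le\mathrm{Call}(k)$.*

*(ii) Every admissible profile with finite regret satisfies, for $k:=\mathcal L-\mathcal R$,*
$$\mathcal L\ge\mathrm{Put}(k)-C_0,\qquad\mathcal R\ge\mathrm{Call}(k)-C_0 .$$

*Proof.* (i) If $k\le\Delta T$, apply Proposition 4.4 with $u=a_\star$ and $x=\Delta T-k$. Then $p(u,x)=\mathrm{Call}(k)$, and $\mathcal L\le k+\mathrm{Call}(k)=\mathrm{Put}(k)$. If $k>\Delta T$, the linear equilibrium has $\mathcal R=0$ and $\mathcal L=\Delta T<k\le\mathrm{Put}(k)$.

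(ii) Let $a$ be the effort, $\ell$ the loss and $r$ the regret. Define
$$A:=\int_0^T\big(S_\star-S(a_t)\big)dt+\int_0^T\big(U(a_t)-U_\star\big)\cdot dW_t^a,\qquad B:=r-\Psi^a .$$
Then $\mathbb E^aA=\ell$, and the definition of $\Psi^a$ gives
$$A+\Psi^a=\ell-U_\star\cdot W_T^a .\tag{4.6}$$
Hence $A-B=k-U_\star\cdot W_T^a$. Whatever the effort, this variable has the law of $k-\sigma\sqrt TG$ under $\mathbb P^a$.

By (3.1), $e^{-\theta A}$ is at most the stochastic exponential of $-\theta\int(U(a)-U_\star)\cdot dW^a$ at time $T$. Together with (4.2), this yields
$$\mathbb E^a[e^{-\theta A}]\le1,\qquad\mathbb E^a[e^{-\kappa B}]\le1 .\tag{4.7}$$
Since $z^-\le e^{-\rho z}/\rho$ for every $\rho>0$, we get $\mathbb E^aA^-+\mathbb E^aB^-\le C_0$. Finally $(A-B)^+\le A+A^-+B^-$, so
$$\mathrm{Put}(k)=\mathbb E^a(A-B)^+\le\ell+C_0 .$$
Subtracting $k=\ell-r$ gives $\mathrm{Call}(k)\le r+C_0$. ∎

Let $\mathcal L_T(\varepsilon):=\inf\{\mathcal L(\xi):\mathcal R(\xi)\le\varepsilon\}$. In asymptotic statements, all the data other than $T$ are fixed.

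**Corollary 4.6.** *Let Assumption 2.1 hold.*

*(i) For every $T>0$,*
$$\sigma\sqrt{2T/\pi}-2C_0\le\inf_\xi\big(\mathcal L(\xi)+\mathcal R(\xi)\big)\le\sigma\sqrt{2T/\pi}.$$

*(ii) If $\varepsilon_T>0$ satisfies $\varepsilon_T=o(\sqrt T)$ and $|\log\varepsilon_T|=o(T)$ as $T\to\infty$, then*
$$\mathcal L_T(\varepsilon_T)\sim\sigma\sqrt{T\log(T/\varepsilon_T^2)} .$$
*In particular, $\mathcal L_T(\varepsilon)\sim\sigma\sqrt{T\log T}$ for every fixed $\varepsilon>0$.*

*Proof.* (i) The sum $\mathrm{Put}(k)+\mathrm{Call}(k)=\mathbb E|\sigma\sqrt TG-k|$ is smallest at $k=0$, where it equals $\sigma\sqrt{2T/\pi}$.

(ii) Write $\varepsilon=\varepsilon_T$. The function $\mathrm{Call}(k)=\sigma\sqrt T\,\psi(k/(\sigma\sqrt T))$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. Let $k_T$ be its inverse. Since $\varepsilon/\sqrt T\to0$, for every constant $C>0$ we have
$$k_T(C\varepsilon)\sim\sigma\sqrt{T\log(T/\varepsilon^2)}.\tag{4.8}$$
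Theorem 4.5(i) gives $\mathcal L_T(\varepsilon)\le k_T(\varepsilon)+\varepsilon$, which is the upper bound.

Now take a profile with effort $a$, loss $\ell$ and regret $r\le\varepsilon$. If $\varepsilon\ge1$, Theorem 4.5(ii) gives
$$\mathrm{Call}(\ell)\le\mathrm{Call}(\ell-r)\le(1+C_0)\varepsilon .$$
If $\varepsilon<1$, put $h:=\theta^{-1}\log(1/\varepsilon)$. By (4.6), (4.3) and (4.7),
$$\mathrm{Call}(\ell+1+h)\le\mathbb E^a(-\Psi^a-1)^++\mathbb E^a(-A-h)^+\le(C_1+\theta^{-1})\varepsilon .$$
In both cases $\ell\ge k_T(C\varepsilon)-1-\theta^{-1}(\log\varepsilon)^-$ for a constant $C$. Since $|\log\varepsilon|=o(T)$, the last two terms are negligible compared with (4.8). ∎

### 4.4 Exponentially small regret and exact equilibria

For a surplus rate $s\in(S_e,S_\star)$, define
$$\mathcal R_T(s):=\inf\{\mathcal R(\xi):V(\xi)\ge sT\},\qquad\lambda(s):=\max_{u:\,S(u)\ge s}\frac{S(u)-s}{|U(u)|}.$$
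The set $\{S\ge s\}$ is compact, contains $a_\star$, and contains no zero of $U$. The maximum is therefore attained, and $0<\lambda(s)<\infty$.

**Theorem 4.7.** *Let Assumption 2.1 hold.*

*(i) For every $T>0$, every Nash equilibrium satisfies $V\le S_eT$. Thus $\mathcal L_T(0)=\Delta T$.*

*(ii) For every fixed $s\in(S_e,S_\star)$, as $T\to\infty$,*
$$\log\mathcal R_T(s)=-\tfrac12\lambda(s)^2\,T+O(\sqrt T).$$

*Proof.* Fix $s\in(S_e,S_\star)$ and write $\lambda=\lambda(s)$.

*Step 1: a pointwise inequality.* The function $q:=s+\lambda|U|-S$ is nonnegative on $\mathbb R^d$. The continuous function $q+|U|$ is positive, because $q\ge s-S_e$ at the zeros of $U$. It grows at least quadratically by (3.1), while $U$ grows at most linearly. Hence $q+|U|\ge c_1(1+\frac12|U|^2)$ for some $c_1\in(0,1]$.

Let $\rho\in(0,c_1]$ and $\mu:=\lambda+\rho/c_1$. Then
$$s+\mu|U|-S\ \ge\ \frac\rho{c_1}\big(q+|U|\big)\ \ge\ \rho\Big(1+\frac12|U|^2\Big).\tag{4.9}$$

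*Step 2: a change of measure.* Let $\xi$ be admissible, with effort $a$ and $V(\xi)\ge sT$. Let $n_t:=U(a_t)/|U(a_t)|$, replaced by a fixed unit vector when $U(a_t)=0$. Put $b:=a+\mu n\in\mathcal A$. Since $dW^a=dW^b+\mu n\,dt$, inequality (4.9) gives
$$\Psi^a\le-\rho T-\frac\rho2\int_0^T|U(a_t)|^2dt-\int_0^TU(a_t)\cdot dW_t^b .$$
Therefore
$$\mathbb E^b\big[e^{\rho\Psi^a}\big]\le e^{-\rho^2T}.\tag{4.10}$$

*Step 3: proof of (i).* Suppose that a Nash equilibrium has $V>S_eT$. Choose $s\in(S_e,S_\star)$ with $V\ge sT$. Proposition 4.2 gives $\Psi^a=0$, which contradicts (4.10). The value $S_eT$ is attained by $\xi[a_e]$.

*Step 4: the lower bound in (ii).* For $T\ge2/c_1^2$, take $\rho=\sqrt{2/T}$, so that $\mu=\lambda+O(T^{-1/2})$. By (4.10) and Markov's inequality,
$$\mathbb P^b(\Psi^a>-1)\le e^{\rho-2}\le e^{-1}.$$
Under $\mathbb P^b$, the variable $\beta:=\int_0^Tn_t\cdot dW^b_t$ has mean $0$ and variance $T$. By Chebyshev's inequality, the event $\{\Psi^a\le-1,\ \beta\le2\sqrt T\}$ has $\mathbb P^b$-probability at least $1-e^{-1}-\frac14>\frac14$. Since $d\mathbb P^a/d\mathbb P^b=\exp(-\mu\beta-\mu^2T/2)$, we obtain
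$$\mathbb P^a(\Psi^a\le-1)\ge\frac14\exp\Big(-2\mu\sqrt T-\frac{\mu^2T}2\Big)=\exp\Big(-\frac{\lambda^2T}2-O(\sqrt T)\Big).$$
This bound does not depend on $\xi$. By (4.3), either $\mathcal R(\xi)>1$ or $C_1\mathcal R(\xi)\ge\mathbb P^a(\Psi^a\le-1)$. The lower bound follows.

*Step 5: the upper bound in (ii).* Let $u$ attain $\lambda(s)$, and put $v:=|U(u)|$. Apply Proposition 4.4 with $x=(s-S_e)T+1$. Since $S(u)-s=\lambda v$, for large $T$ we have
$$p(u,x)=v\sqrt T\,\psi\Big(\lambda\sqrt T-\frac1{v\sqrt T}\Big)\le v\sqrt T\,e^{\lambda/v}e^{-\lambda^2T/2}\le1 .$$
The resulting profile has $V\ge sT$ and $\mathcal R\le p(u,x)$. ∎

**Remark 4.8.** By part (i), no equilibrium in the wide class of Definition 2.2 Pareto dominates the linear equilibrium. The argument for (i) is close to the uniqueness proof for backward equations with uniformly continuous generators [16]. Step 4 is an adapted version of the usual tilting argument for large-deviation lower bounds [7].

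**Remark 4.9.** The usual notion of $\varepsilon$-equilibrium bounds the largest individual regret, which lies between $\mathcal R/N$ and $\mathcal R$. Corollary 4.6(ii) and Theorem 4.7 are therefore unchanged under that definition.

## 5. Application to the linear-quadratic model

### 5.1 Comparison with the aggregated offer

Let $c(u)=\frac12u\cdot Hu$, with $H$ symmetric and positive definite. Then $U(u)=(H+NR_AH^2)u-\gamma$, and
$$a_\star=(H+R_AH^2)^{-1}\gamma,\qquad a_e=(H+NR_AH^2)^{-1}\gamma,\qquad\sigma=(N-1)R_A\big|H(I+R_AH)^{-1}\gamma\big| .$$

In [19, Section 5] there are two Principals. The output has drift $K\nu$ and volatility $\Sigma$, both matrices being invertible. The cost is $|\nu|^2/2$ and the total payoff has slope $\Gamma\neq0$. Multiplying the output by $\Sigma^{-1}$ gives our model, with $H=\Sigma^\top K^{-2}\Sigma$ and $\gamma=\Sigma^\top\Gamma$. The efforts $a_e$ and $a_\star$ then correspond to the two efforts compared in [19, Proposition 5.2].

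The exponent has a closed form for symmetric, uncorrelated projects.

**Corollary 5.1.** *Let $H=hI$ and $\alpha\in(0,1)$. The least regret needed to recover the share $\alpha$ of the equilibrium loss satisfies*
$$\log\mathcal R_T(S_e+\alpha\Delta)=-\frac{2\Delta^2}{\sigma^2}(1-\sqrt\alpha)^2\,T+O(\sqrt T),$$
*where*
$$\sigma=\frac{(N-1)R_Ah|\gamma|}{1+R_Ah},\qquad\Delta=\frac{(1+R_Ah)\,\sigma^2}{2h(1+NR_Ah)^2}.$$

*Proof.* We have $U(u)=h(1+NR_Ah)(u-a_e)$ and $S(u)=S_\star-\frac12h(1+R_Ah)|u-a_\star|^2$, which gives $\Delta$. On the sphere $\{|U|=t\sigma\}$, the largest value of $S$ is $S_\star-\Delta(1-t)^2$. Hence
$$\lambda(S_e+\alpha\Delta)=\frac\Delta\sigma\max_{t>0}\Big(2-t-\frac\alpha t\Big)=\frac{2\Delta}\sigma(1-\sqrt\alpha).$$
Theorem 4.7(ii) concludes the proof. ∎

### 5.2 Exact equilibria supported by a call option

By Proposition 4.3, the profiles of Section 4.2 are exact equilibria of games with a path-dependent subsidy. For quadratic costs, a call on the terminal output does as well. The Principals' payoffs then remain Lipschitz functions of $X_T$, as the model of [19] allows.

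**Proposition 5.2.** *Let $c(u)=\frac12u\cdot Hu$. Fix $u\ne a_e$ and $x\ge0$, and let $Y$ be given by (4.5). The game with subsidy $\Pi=Y_T^+$ has a Nash equilibrium $\xi[a]$, with bounded Markovian effort, such that*
$$\mathbb E^a\Pi\le p(u,x),\qquad V(\xi[a])\ge S_eT+x-p(u,x).$$

*Proof.* Put
$$w:=u-a_e,\qquad v:=|U(u)|,\qquad j:=w\cdot(H+R_AH^2)w,\qquad\chi:=U(u)\cdot w-\frac j2 .$$
We have $U(u)\cdot w=w\cdot(H+NR_AH^2)w\ge j>0$, so $\chi>0$. For $\delta\in[0,1]$,
$$U(a_e+\delta w)=\delta U(u),\qquad S(a_e+\delta w)-S_e=\delta\big(S(u)-S_e\big)+\frac j2\delta(1-\delta).\tag{5.1}$$

With $\omega:=2\chi/v^2$, define the Cole–Hopf transform
$$f(t,y):=\frac1\omega\log\mathbb E\exp\Big(\omega\big(y-\chi(T-t)+v\sqrt{T-t}\,G\big)^+\Big).$$
This function is continuous, is smooth for $t<T$, and satisfies
$$\partial_tf+\frac{v^2}2\partial^2_{yy}f=\chi\,\partial_yf\,(1-\partial_yf),\qquad f(T,y)=y^+,\qquad0\le\partial_yf\le1 .$$
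Dropping the positive part in its definition shows that $f(t,y)\ge y$.

Let $\delta_t:=\partial_yf(t,Y_t)$ and $a_t:=a_e+\delta_tw$. Then
$$dY_t=-\big(S(u)-S_e+(1-\delta_t)\,U(u)\cdot w\big)dt+U(u)\cdot dW_t^a.\tag{5.2}$$
Itô's formula and (5.1) give
$$df(t,Y_t)=-\big(S(a_t)-S_e\big)dt+U(a_t)\cdot dW_t^a .$$
Hence $\Pi=f(T,Y_T)$ has the form (4.4), with initial value $f(0,x)\ge x$. By (5.2), $Y_T\le x-(S(u)-S_e)T+U(u)\cdot W_T^a$, so $\mathbb E^a\Pi\le p(u,x)$. Proposition 4.3(ii) concludes the proof. ∎

**Corollary 5.3.** *Let $c(u)=\frac12u\cdot Hu$ and $s\in(S_e,S_\star)$. Consider all subsidies, and all Nash equilibria of the subsidised games with $V\ge sT$. As $T\to\infty$, the infimum of the expected payout in equilibrium is*
$$\exp\big(-\tfrac12\lambda(s)^2T+O(\sqrt T)\big),$$
*and call options on a linear function of $X_T$ achieve this rate.*

*Proof.* The lower bound follows from Proposition 4.3(i) and Theorem 4.7(ii). For the upper bound, apply Proposition 5.2 to the pair $(u,x)$ of Step 5 above. ∎

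The surplus $V$ excludes the subsidy, so the gain of order $T$ comes entirely from the change in effort. The option is cheap because it is rarely exercised in equilibrium. Its payoff is unbounded.

## 6. Conclusion

Under Assumption 2.1, the best exact equilibrium among risk-neutral Principals with linear payoffs loses $\Delta T$. Any fixed positive tolerance lowers the smallest loss to $(1+o(1))\,\sigma\sqrt{T\log T}$. Contracts with a single switch attain the whole frontier between loss and regret up to an additive constant, and they attain the optimal exponent when the regret is exponentially small.

Regret is measured at time $0$, when the contracts are signed, so our results do not address renegotiation. We have also not treated state-dependent costs, general nonlinear payoffs or risk-averse Principals. The Gaussian identity (4.6) would need a replacement in those settings.
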